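# How Far Can AR's Sampling Bottleneck Be Broken? The Exact Worst-Case Acceleration of Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A masked diffusion language model can generate $L$ tokens in $T<L$ iterations by drawing several tokens independently at a time. Li and Cai (2025) showed that random unmasking over a vocabulary of size $q$ has Kullback–Leibler (KL) error $O(L\log q/T)$. We determine how much acceleration can be guaranteed by the best unmasking rule, which may be randomized, adapt to the generated text, and know the target distribution. For vanishing total variation error, the worst-case number of iterations is asymptotically
$$
\frac{L}{\max\{1,\lfloor \log_q L\rfloor\}},
$$
with leading constant one. This holds for all vocabulary sizes, binary included, outside polylogarithmic neighborhoods of the jumps. In particular, every distribution admits a twofold acceleration when $q\le L^{0.49}$, while some distribution admits none when $q\ge L^{0.51}$. We also show that for $T\lesssim L/\log L$, no unmasking rule improves the worst-case KL bound of Li and Cai by more than a factor $O(\log T)$. All results concern the law of the output itself, without conditioning on the masks.

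**Keywords:** diffusion language model, parallel sampling, iteration complexity, lower bound, random codes

## 1 Introduction

An autoregressive (AR) model produces a sequence of $L$ tokens in $L$ steps. A masked diffusion model starts from a fully masked sequence and fills in several positions per iteration. Each is drawn from its conditional distribution given the visible tokens. The draws within an iteration are independent, so the output is biased even when the conditionals are exact.

Li and Cai (2025) quantified this bias. Suppose the target $p$ is sampled in $T$ equal batches chosen uniformly at random, using exact conditionals. Their result implies that the output law $Q$ satisfies
$$
\mathsf{KL}(p\,\|\,Q)\lesssim \frac1T\sum_{i=1}^L I(X_i;X_{-i})\le \frac{L\log q}{T},\tag{1}
$$
where $X\sim p$ and $q$ is the vocabulary size. This gives a small error per token. When the total mutual information is of order $L$, however, it does not give a small error for the whole sequence at any constant-factor acceleration.

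Their lower bound leaves room for improvement. It concerns a particular schedule, and it measures error conditionally on the masks. Choosing positions adaptively could help, as they suggest, and so could averaging over the masks. This leads to the question of this paper:

> *With the best possible unmasking rule, by what factor can every distribution be sampled faster than autoregressively?*

**Main contributions.** We show that the factor is $\max\{1,\lfloor\log_qL\rfloor\}$.

- If $q^s\le L/\mathrm{polylog}(L)$, every distribution can be sampled in $(1+o(1))L/s$ iterations with total variation (TV) error $o(1)$ (Theorem 1). No assumption is made on the target.
- If $q^{s+1}\ge L\log^6L$, then for each fixed $\tau\in(0,1)$ some distribution forces TV error at least $(1-\sqrt\tau)^2-o(1)$ on every rule that uses $\tau L/s$ iterations (Theorem 2).
- Products of the hard instance force KL error $\Omega(L\log q/(T\log T))$ on every rule (Corollary 2).

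### 1.1 Other related work

**Error bounds.** Lavenant and Zanella (2025) and Chen, Cong and Li (2025) computed the mask-conditional error of random unmasking exactly and optimized the batch sizes. Dmitriev, Huang and Wei (2026), Wainwright (2026) and Cai and Li (2026) obtained fast sampling when a measure of dependence or entropy is small. Ben-Hamu et al. (2025) and Azangulov et al. (2025) control the dependence within a batch before committing it. Our upper bound also uses such a check.

**Query lower bounds.** Anari, Gao and Rubinstein (2024), Chen, Cong and Li (2025), and Chen and Wang (2026) proved lower bounds for algorithms that must learn about the target through an oracle. Chen and Wang, building on Xun and Price (2026), use the narrow decoding threshold of a random code of unknown rate to prove an $\Omega(L/\log L)$ bound for an approximate oracle. We exploit the same threshold, but our target is known and its conditionals are exact.

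The closest work, by Wen et al. (2026), is discussed in Section 3.2.

### 1.2 Notation

Logarithms are natural, and $\lambda:=\log L$. The vocabulary $\mathbb X$ has size $q\ge2$. We write $d_H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This quantity is at most each of $\mathsf{KL}(P\|Q)$, $\chi^2(Q\|P)$ and $2\,\mathsf{TV}(P,Q)$. The symbol $\lesssim$ hides absolute constants.

## 2 Preliminaries

**Mask predictor.** A *state* $z$ assigns tokens to a subset of $[L]$, whose size we denote by $|z|$. The other positions are masked. For a set $D$ of masked positions, let $p_D(\cdot\mid z)$ be the conditional law of $X_D$, and put
$$
p_D^{\otimes}(\cdot\mid z)=\prod_{i\in D}p_i(\cdot\mid z),\qquad \mathsf{TC}(D\mid z)=\mathsf{KL}\big(p_D(\cdot\mid z)\,\|\,p_D^\otimes(\cdot\mid z)\big).
$$
The total correlation $\mathsf{TC}(D\mid z)$ is nondecreasing in $D$. Throughout, the mask predictor returns the exact marginals $p_i(\cdot\mid z)$. Its values at states of probability zero are arbitrary.

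**Sampling procedure.** In each iteration, a *planner* selects a batch $D$ of masked positions. The sampler then fills them with a draw from $p_D^\otimes(\cdot\mid z)$, where $z$ is the current state. The selection may depend on $p$, on the whole history, and on an independent random seed, with no limit on computation. A planner *uses at most $T$ iterations* if it always finishes within $T$. We write $Q$ for the law of the final sequence.

This model includes random unmasking with any size schedule, entropy-based unmasking, and learned orders. It excludes remasking, as well as rules that inspect sampled tokens before deciding whether to keep them.

## 3 Main results

**Definition 1.** Let $T^\star(L,q,\epsilon)$ be the least $T$ such that every distribution $p$ on $\mathbb X^L$ has a planner that uses at most $T$ iterations and achieves $\mathsf{TV}(p,Q)\le\epsilon$.

### 3.1 Sampling error upper bound

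**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $s\ge2$ be an integer with $q^s\le L$, and put*
$$
\delta=C(\log L)^2\,(q^s/L)^{1/60}.
$$
*Every distribution $p$ on $\mathbb X^L$ has a planner that uses at most $(1+\delta)L/s$ iterations and achieves $\mathsf{TV}(p,Q)\le\delta$.*

The planner takes $s$ positions at a time in random order. It reveals them one by one when their total correlation is unusually large, and together otherwise. The errors of different orders largely cancel in the output law, an effect that a mask-conditional analysis cannot detect.

**Remark 1.** For $\delta<1$, a KL guarantee follows by running the AR sampler instead with probability $\delta$. The output law $Q'=(1-\delta)Q+\delta p$ satisfies $p/Q'\le1/\delta$. Since $y\log y/(y-1)$ is increasing,
$$
\mathsf{KL}(p\,\|\,Q')\le \frac{\log(1/\delta)}{1-\delta}\,\mathsf{TV}(p,Q')\le\delta\log(1/\delta).
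$$
The expected number of iterations is at most $(1+\delta+s\delta)L/s$.

### 3.2 Sampling error lower bound

**Theorem 2.** *Fix $\tau\in(0,1)$. Let $q\ge2$ and $s\ge1$ be integers with $q^{s+1}\ge L\log^6L$. There are a distribution $p$ on $\mathbb X^L$ and a set $E\subseteq\mathbb X^L$ such that every planner using at most $\tau L/s$ iterations satisfies*
$$
p(E)\ge1-\sqrt\tau-o(1),\qquad Q(E)\le\sqrt\tau-\tau+o(1).
$$
*In particular, $\mathsf{TV}(p,Q)\ge(1-\sqrt\tau)^2-o(1)$. The $o(1)$ terms vanish as $L\to\infty$, uniformly in $q$, $s$ and the planner.*

The target has full support on the sequences over a sub-vocabulary, so the sampler never reaches a state of probability zero. The two theorems match.

**Corollary 1.** *Let $L\to\infty$ with $\log q/\log L\to\alpha\in[0,\infty]\setminus\{\frac12,\frac13,\frac14,\dots\}$, and put $s_\star=\max\{1,\lfloor\log_qL\rfloor\}$. For every fixed $\epsilon\in(0,1)$,*
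$$
\big((1-\sqrt\epsilon)^2-o(1)\big)\frac L{s_\star}\le T^\star(L,q,\epsilon)\le(1+o(1))\frac L{s_\star}.
$$

Letting $\epsilon\to0$ gives the following worst-case accelerations over AR sampling.

| Vocabulary size | Acceleration |
|---|---|
| $q=L^\alpha$, $\alpha>1/2$ | $1$ |
| $q=L^\alpha$, $\frac1{s+1}<\alpha<\frac1s$ | $s$ |
| $q=L^{o(1)}$, including $q=2$ | $(1+o(1))\log_qL$ |

With fewer iterations, the KL error is within a logarithm of (1).

**Corollary 2.** *There are absolute constants $c,T_0>0$ such that the following holds for all $q\ge2$, $T\ge T_0$ and $L\ge100\,T\log T$. For some $p$, every planner using at most $T$ iterations satisfies*
$$
\mathsf{KL}(p\,\|\,Q)\ge\frac{cL\log q}{T\log T}\ge\frac{c}{T\log T}\sum_{i=1}^LI(X_i;X_{-i}).
$$

**Comparison with prior work.** Wen et al. (2026) study *deterministic* adaptive planners under a KL budget. They show that random permutations, for which $q=L$, need $\Theta(L)$ iterations, and that a binary codebook mixture needs $\Theta(L/\log L)$. Our hard instance is also a codebook mixture, and we claim no novelty for that choice.

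As those authors note, their bounds do not cover randomized planners. The distinction matters. Li, Jin and Wei (2026) give targets on which random schedules are far more accurate than every deterministic planner, and Wu (2026) separates the iteration complexities before and after averaging over masks.

Theorem 2 covers randomized planners, holds in TV, and has the exact leading constant. It also rules out acceleration already for $q\ge\sqrt L\log^3L$. We know of no published counterpart to Theorem 1, which gives this sampler a growing acceleration for every target when $q=L^{o(1)}$.

## 4 Analysis

### 4.1 Preparation

The three lemmas here are used for Theorem 1. Let $X\sim p$, and let $\sigma$ be an independent uniform permutation of $[L]$. Let $z_t$ be the state that reveals $X$ at $\sigma(1),\dots,\sigma(t)$. Let $\mathcal T$ be the set of multiples of $s$ in $[0,L-s]$.

The first lemma is the telescoping argument behind (1) and behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).

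**Lemma 1.** *If $D_t^+$ consists of the $\min\{2s,L-t\}$ positions that follow the first $t$ in $\sigma$, then $\sum_{t\in\mathcal T}\mathbb E\,\mathsf{TC}(D_t^+\mid z_t)\le4s\log q$.*

*Proof.* Let $f_t$ be the expected entropy of $p_{\sigma(t+1)}(\cdot\mid z_t)$ for $t<L$, and let $f_t=0$ otherwise. This sequence is nonincreasing and at most $\log q$. By the chain rule and symmetry, the $t$-th term equals $\sum_{0\le i<|D_t^+|}(f_t-f_{t+i})\le2s(f_t-f_{t+2s})$. Now sum over $t$. ∎

The second lemma localizes this argument to patterns of small probability.

**Lemma 2.** *Let $P_t$ be the law of $(X_{\sigma(t+1)},\dots,X_{\sigma(t+s)})$ given $\sigma$ and $z_t$. For disjoint nonempty $A,B\subseteq[s]$ and $\mu>0$,*
$$
\sum_{t\in\mathcal T}\mathbb E\sum_{x_A,x_B}\mathbf 1\{P_t(x_A)\le\mu q^{-|A|}\}\Big(\sqrt{P_t(x_A,x_B)}-\sqrt{P_t(x_A)P_t(x_B)}\Big)^2\le12\mu.
$$

*Proof.* Put $y=\mu q^{-|A|}$. Define $\psi(v)=v+v\log(2y/v)$ for $v\le2y$, and $\psi(v)=2y$ otherwise. This function is concave and takes values in $[0,2y]$. For $0<v\le y$ and $v'\ge0$,
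$$
\psi(v)+\psi'(v)(v'-v)-\psi(v')\ge\tfrac16(\sqrt{v'}-\sqrt v)^2.\tag{2}
$$
Indeed, if $v'\le2y$, the left side is $v'\log(v'/v)-v'+v\ge(\sqrt{v'}-\sqrt v)^2$. If $v'>2y$, it is $v+v'\log(2y/v)-2y\ge v'\log2-y\ge v'/6$.

By symmetry, each term of the sum is unchanged if $A$ refers to the last $|A|$ positions of $\sigma$ and $B$ refers to $\sigma(t+1),\dots,\sigma(t+|B|)$. Fix $\sigma$ and $x_A$, and consider the martingale $m_t=\mathbb P(X_A=x_A\mid z_t)$. The contribution of $x_A$ to the $t$-th term is
$$
\mathbb E\big[\mathbf 1\{m_t\le y\}(\sqrt{m_{t+|B|}}-\sqrt{m_t})^2\big]\le6\,\mathbb E[\psi(m_t)-\psi(m_{t+|B|})],
$$
by (2) and concavity. Since $\mathbb E\psi(m_t)$ is nonincreasing, these contributions sum to at most $12y$. There are $q^{|A|}$ choices of $x_A$. ∎

The third lemma is a standard form of Hellinger subadditivity (cf. Jayram, 2009).

**Lemma 3.** *Let $\mathbf P,\mathbf Q$ be laws of a finite sequence $(U_n)$ of finite-valued variables. Let $d_n^2$ be the squared Hellinger distance between their conditional laws of $U_n$ given the past, and put $S=\mathbb E_{\mathbf P}\sum_nd_n^2$. Then $\mathsf{TV}(\mathbf P,\mathbf Q)\le7\sqrt S$.*

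*Proof.* Write the $n$-th conditional likelihood ratio of $\mathbf Q$ to $\mathbf P$ as $(1+y_n)^2$, with $y_n\ge-1$. Under $\mathbf P$ and given the past, $y_n$ has mean $-d_n^2/2$ and second moment at most $d_n^2$. Hence $\mathbb E|\sum y_n|\le\sqrt S+S/2$. Moreover,
$$
\Big(1-\prod(1+y_n)^2\Big)_+\le2\Big|\sum y_n\Big|+4\sum y_n^2 .
$$
This is trivial if some $y_n<-1/2$, and otherwise follows from $\log(1+y)\ge y-y^2$. Taking expectations gives $\mathsf{TV}\le\min\{1,2\sqrt S+5S\}$. ∎

### 4.2 Proof of Theorem 1

We may assume $\delta<1$. Set
$$
r=\lceil(L/q^s)^{1/10}\rceil,\qquad\eta=r^{-2},\qquad\kappa=\sqrt r/L.
$$
By taking $C$ large, we may assume that $r$ and $L$ are large. Note that $s\log q\le\lambda$.

**Step 1: The planner.** Draw $\sigma$ and cut it into *windows*, each consisting of $r$ consecutive *blocks* of $s$ positions. Fewer than $rs$ positions are left over, and these are revealed singly at the end.

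Process the blocks in order. A block $D$ met in state $z$ is *good* if $\mathsf{TC}(D\mid z)\le\kappa$, or if $z$ has probability zero. Reveal a good block in one iteration, and a bad block in $s$ iterations. We impose a cap on iterations in Step 5.

Let $\mathbf Q$ be the law of this process. Let $\mathbf P$ be the law under which the tokens come from $X\sim p$, independently of $\sigma$. Unmarked expectations and $L^2$ norms refer to $\mathbf P$.

**Step 2: Splitting the error of a block.** For a good block at a state of positive probability, abbreviate $P=p_D(\cdot\mid z)$ and $\Pi=p_D^\otimes(\cdot\mid z)$. Define
$$
G=\{x:|\Pi(x)-P(x)|\le\eta P(x)\},\qquad\omega_D=\sum_{x\notin G}|\Pi(x)-P(x)|.
$$
Let $\xi^0=\Pi/P-1$ on $G\cap\{P>0\}$, and let $\xi^0=0$ elsewhere. Put $\xi_D=\xi^0-\mathbb E_P\xi^0$. We have $|\mathbb E_P\xi^0|\le\min\{\eta,\omega_D\}$, and $P\cdot(\xi^0)^2\le5(\sqrt\Pi-\sqrt P)^2$ pointwise. Therefore
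$$
|\xi_D|\le2\eta,\qquad\mathbb E_P\xi_D^2\le5\min\{\kappa,\mathsf{TC}(D\mid z)\},\qquad\mathsf{TV}\big(P(1+\xi_D),\Pi\big)\le\omega_D.\tag{3}
$$
Since $P$ and $\Pi$ have the same marginals, the last bound implies
$$
\mathbb E_P\big|\mathbb E_P[\xi_D\mid X_i]\big|\le2\omega_D\qquad(i\in D).\tag{4}
$$
A bad block is sampled exactly, and for it we set $\xi_D=0$ and $\omega_D=0$.

**Step 3: Bounding the exceptional mass.** We claim that, summed over all blocks,
$$
\Omega:=\mathbb E\sum_D\omega_D\lesssim\lambda^3r^{-1/2}.\tag{5}
$$
This is the step that requires $q^s\ll L$.

Number the positions of a good block $1,\dots,s$ in the order of $\sigma$. For a pattern $x$, let $a_j^2=P(x_{\le j})\prod_{i>j}P(x_i)$ with $a_j\ge0$. Thus $a_1^2=\Pi(x)$ and $a_s^2=P(x)$. Put $\theta=\kappa(16s/\eta)^2$ and
$$
\Delta_j=|a_j-a_{j-1}|\,\mathbf 1\{P(x_{<j})P(x_j)\le\theta\}\qquad(2\le j\le s).
$$
The mutual information between $X_{<j}$ and $X_j$ under $P$ is at most $\kappa$. Hence $|\sqrt{P(x_{\le j})}-\sqrt{P(x_{<j})P(x_j)}|\le\sqrt\kappa$, and so
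$$
|a_j-a_{j-1}|\le\frac{\eta}{16s}a_{j-1}+\Delta_j.
$$
Iterating gives $|a_s-a_1|\le\eta a_1/8+2\sum_j\Delta_j$.

For $x\notin G$ we also have $|a_s-a_1|\ge\frac\eta4\max\{a_1,a_s\}$. It follows that $|a_s-a_1|\le4\sum_j\Delta_j$, and
$$
|\Pi(x)-P(x)|\le\frac8\eta(a_s-a_1)^2\le\frac{128s}\eta\sum_j\Delta_j^2.
$$

Let $\mu=\sqrt{\theta q^s}$. If $\Delta_j\ne0$, then $P(x_{<j})\le\mu q^{-(j-1)}$ or $P(x_j)\le\mu/q$. Apply Lemma 2 with $(A,B)=([j-1],\{j\})$ and with the roles exchanged. For each $j$, the expected sum of $\Delta_j^2$ over patterns and blocks is then at most $24\mu$. Consequently
$$
\Omega\lesssim s^2\mu/\eta\lesssim s^3r^{17/4}(q^s/L)^{1/2}\lesssim s^3r^{-3/4},
$$
which proves (5).

**Step 4: Averaging within a window.** We first show that blocks with little overlap have nearly orthogonal errors. If $|D\cap D'|\le1$, then at any state $z$ of positive probability,
$$
\mathbb E[\xi_D\xi_{D'}\mid z]\le4\eta\,\omega_D+9\eta\,\mathsf{TC}(D\cup D'\mid z).\tag{6}
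$$
To prove this, let $P^*$ have the true marginals on $D$ and on $D'$, with the two conditionally independent given $X_{D\cap D'}$. Under $P^*$, the expectation is zero for disjoint blocks. Otherwise it is at most $4\eta\omega_D$, by (3) and (4).

The KL divergence from the true law $P'$ on $D\cup D'$ to $P^*$ is a conditional mutual information, which is at most $\mathsf{TC}(D\cup D'\mid z)$. By Cauchy–Schwarz and (3), replacing $P^*$ by $P'$ changes the expectation by at most
$$
d_H(P',P^*)\big(\|\xi_D\xi_{D'}\|_{L^2(P')}+\|\xi_D\xi_{D'}\|_{L^2(P^*)}\big)\le4\sqrt5\,\eta\,\mathsf{TC}(D\cup D'\mid z).
$$
This proves (6).

Now consider one window, with blocks indexed by $b\in[r]$. Let $\mathcal G$ record the state before the window and the state after it, but not the order inside it. Put $\Lambda_b=\prod_{c\le b}(1+\xi_c)$, so that $|\Lambda_b-1|\le4/r$.

Let $\widetilde{\mathbf Q}$ draw each block from $P(1+\xi_D)$. Given the initial state and the order, its density with respect to $\mathbf P$ is $\Lambda_r\le2$. Coupling block by block and using (3), we obtain
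$$
\mathsf{TV}(\widetilde{\mathbf Q},\mathbf Q)\le2\,\mathbb E\Big[\sum_b\omega_b\,\Big|\,\text{initial state, order}\Big].\tag{7}
$$
Let $d^2$ be the squared Hellinger distance between the $\mathbf P$- and $\mathbf Q$-laws of the final state of the window, given its initial state. The triangle inequality through $\widetilde{\mathbf Q}$ gives
$$
\mathbb E\,d^2\le2\big\|\mathbb E[\Lambda_r-1\mid\mathcal G]\big\|_2^2+8\sum_b\mathbb E\omega_b.\tag{8}
$$

Write $\Lambda_r-1=\sum_b\xi_b+\sum_b(\Lambda_{b-1}-1)\xi_b$. The second sum consists of martingale differences, so its second moment is at most $80\kappa/r$.

For the first sum, fix $b$ and put $j=r-b+1$. Condition on the earlier blocks of the window as well as on $\mathcal G$. Jensen's inequality gives
$$
\|\mathbb E[\xi_b\mid\mathcal G]\|_2^2\le\mathbb E[\xi_D\xi_{D'}].
$$
Here $D,D'$ are independent uniform $s$-subsets of the $js$ remaining positions of the window. Both errors are evaluated at the state $z_t$ that precedes block $b$.

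The event $|D\cap D'|\ge2$ has probability at most $s^2/(2j^2)$, and on it we use (3). On its complement we use (6). Given its size and $z_t$, the set $D\cup D'$ is uniform among the masked positions. Hence
$$
\|\mathbb E[\xi_b\mid\mathcal G]\|_2^2\lesssim\frac{\kappa s^2}{j^2}+\eta c_b,\qquad c_b:=\mathbb E\omega_b+\mathbb E\,\mathsf{TC}(D_t^+\mid z_t).
$$
Summing the norms over $b$ and substituting in (8) yields
$$
\mathbb E\,d^2\lesssim\kappa s^2\log^2r+r\eta\sum_bc_b+\sum_b\mathbb E\omega_b.
$$
There are at most $L/(rs)$ windows. By Lemma 1 and (5), the sum of $\mathbb E\,d^2$ over all windows is $O(\lambda^3r^{-1/2})$. The leftover positions contribute nothing. Let $U$ be the sequence of states at the ends of the windows, followed by the output. Lemma 3 gives
$$
\mathsf{TV}(\mathbf P_U,\mathbf Q_U)\lesssim\lambda^{3/2}r^{-1/4}.\tag{9}
$$

**Step 5: Counting iterations.** Let $N_n$ be the number of bad blocks in window $n$, and let $N=\sum_nN_n$. Lemma 1 gives $\mathbb EN\le4\lambda/\kappa$. We must transfer this bound to $\mathbf Q$.

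For an initial state $z$ of window $n$, define $\phi_n(z)=2\,\mathbb E[N_n+r\sum_b\omega_b\mid z]$. If $z$ has probability zero, put $\phi_n(z)=r$. By (7) and $\Lambda_r\le2$, we have $\mathbb E_{\mathbf Q}[N_n\mid z]\le\phi_n(z)$.

The sum $\Phi=\sum_n\phi_n$ is a function of $U$, and $\mathbb E\Phi\lesssim L\lambda r^{-1/2}$. Markov's inequality and (9) give
$$
\mathbf Q(\Phi>Lr^{-1/3})\lesssim\lambda^2r^{-1/6}.
$$
Stop counting bad blocks just before the first window at which the partial sum of the $\phi_n$ exceeds $Lr^{-1/3}$. The stopped count has $\mathbf Q$-expectation at most $Lr^{-1/3}$. Another use of Markov's inequality yields
$$
\mathbf Q(N>Lr^{-1/6})\lesssim\lambda^2r^{-1/6}.\tag{10}
$$

Finally, modify the planner to reveal all remaining positions at once if the number of bad blocks exceeds $Lr^{-1/6}$. It then uses at most
$$
L/s+sLr^{-1/6}+rs+1\le(1+\delta)L/s
$$
iterations. By (9) and (10), its TV error is at most $\delta$. ∎

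### 4.3 Proof of Theorem 2

The target mixes the uniform distribution with random codes of many sizes. A code with about $q^k$ words has few consistent words left once $k$ tokens are visible. A word that keeps matching then needs about $\log_qL$ further tokens to dominate the posterior. The sampler almost never follows that word unless a new iteration begins within this interval.

The main difficulty is to show that a planner cannot compensate for missed codes by producing other codes too often. Notation in this subsection is independent of Sections 4.1 and 4.2, and $O(\cdot)$ constants may depend on $\tau$.

**Step 1: Construction.** Put
$$
h=\tau^{-1/2}-1,\quad u=\lceil\lambda^2\rceil,\quad\ell=\lambda^4,\quad M=\lambda^5,\quad\gamma=\lambda^{-1/4}.
$$
We choose integers $g$ and $v_0<v_1$ below, and write
$$
\beta=hg/L,\qquad w=\beta q^{v_0},\qquad a=v_1-v_0 .
$$

*Large vocabulary, $q\ge\lambda^{30}$.* We may take $s$ to be the least positive integer satisfying the hypothesis. Pass to a sub-vocabulary of size $\lceil(L\lambda^6)^{1/(s+1)}\rceil$, and call this size $q$ from now on. Minimality of $s$ gives $q\ge\lambda^{20}$ and $s\le\lambda$, so $L\lambda^6\le q^{s+1}\le2L\lambda^6$. Set $g=1$, $v_0=s$ and $v_1=s+1$. Then
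$$
h\lambda^6/q\le w\le2h\lambda^{-14}.
$$

*Small vocabulary, $q<\lambda^{30}$.* Set $g=\lceil\sqrt\lambda\rceil$. Let $v_0$ be the largest integer with $\beta q^{v_0}\le\lambda^{-3}$, and let $v_1$ be the least integer with $\beta q^{v_1}\ge M\lambda$. For large $L$,
$$
\lambda^{-33}\le w\le\lambda^{-3},\qquad a=O(\log\lambda),\qquad\frac{\lambda}{31\log\lambda}\le v_0<v_1\le s+2.
$$

In both cases $q\le L$ and $a\le g$. Let $\mathcal K$ be the set of multiples of $g$ in $[g,L-v_1]$, whose elements we call *levels*. Then
$$
h-o(1)\le\beta|\mathcal K|\le h,\qquad|\mathcal K|Mq^{-v_1}=o(1).\tag{11}
$$

For $k\in\mathcal K$ and $x\in\mathbb X^L$, draw independent multiplicities $N_k(x)\sim\mathrm{Poisson}(Mq^{k-L})$. These define the code of level $k$. Let $N_k(z)$ count its words that are consistent with $z$, with multiplicity. Put
$$
Z_k(z)=\frac{N_k(z)}{Mq^{k-|z|}},\qquad\rho(z)=1+\beta\sum_{k\in\mathcal K}Z_k(z),\qquad p(x)=\frac{q^{-L}\rho(x)}{\rho(\varnothing)}.
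$$
A state $z$ then has probability $q^{-|z|}\rho(z)/\rho(\varnothing)$. Let $E$ be the union of the codes. At a state $z$, level $k$ has *age* $|z|-k$, and it is *alive* if $N_k(z)>0$.

**Step 2: Fixing the codes.** Call $z$ *regular* if both of the following hold.

- **(R1)** For every $k$, and for $z'$ equal to $z$ or to a one-token extension of $z$, we have $|N_k(z')-\mu|\le\sqrt{\ell\mu}+\ell$, where $\mu=Mq^{k-|z'|}$.
- **(R2)** If $|z|=k-g$ with $k\in\mathcal K$, then for every set of $2g$ masked positions, at most $M^2$ extensions of $z$ to that set have $N_k\ge2$.

Two states are *incompatible* if they assign different tokens to some position.

**Lemma 4.** *With probability $1-o(1)$, the codes have the following properties.*

1. *Every state with $|z|\le u$ is regular.*
2. *No state has $L$ pairwise incompatible irregular extensions by $u$ tokens.*
3. *Let $\pi$ be a product law on $u$ masked positions of a state $z$, with all single-token probabilities at most $1-\gamma/3$. Then for every $k$,*
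$$
\pi\{x:N_k(z,x)>0\}\le Mq^{k-|z|-u}+L^{-2}.
$$

*Proof.* By the Poisson Bernstein inequality, each bound in (R1) fails with probability at most $2e^{-\ell/2}$. Each count in (R2) is a sum of independent indicators with mean at most $M^2/2$. It exceeds $M^2$ with probability at most $e^{-M^2/6}$. A fixed state is therefore irregular with probability at most $e^{-\ell/3}$. Property 1 follows, since it concerns $e^{O(\lambda^3)}$ states.

Regularity of $z$ depends only on the multiplicities of strings that extend $z$. These events are thus independent across pairwise incompatible states. Property 2 fails with probability at most
$$
(q+1)^L\big((Lq)^ue^{-\ell/3}\big)^L=o(1).
$$

For fixed $z,k,\pi$, the left side in property 3 is a weighted sum of independent indicators, with mean at most $Mq^{k-|z|-u}$. The weights sum to one, and each is at most $(1-\gamma/3)^u\le L^{-10}$. By Hoeffding's inequality, an excess of $L^{-2}/2$ has probability at most $e^{-L^6/2}$.

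The admissible laws $\pi$ have an $L^{-2}/2$-net in TV of size $e^{O(uq\lambda)}$. A union bound over this net and over states, positions and levels has $e^{O(L\lambda^3)}$ terms, which proves property 3. ∎

Fix such codes. At a regular state, a level of age $v$ satisfies
$$
|Z_k-1|\le\sqrt{q^v/\lambda}+q^v/\lambda,\qquad\text{and}\qquad N_k\le2M\ \text{ if }v\ge0.\tag{12}
$$
In particular, $\rho(\varnothing)=1+h+o(1)$. Since $\rho=1$ outside $E$, we get $p(E)\ge1-\sqrt\tau-o(1)$.

It remains to prove $Q(E)\le h\tau+o(1)$, because $h\tau=\sqrt\tau-\tau$. By conditioning on the seed, it suffices to treat a deterministic planner that uses at most $T\le\tau L/s$ iterations.

**Step 3: A stopped process.** Reveal the tokens of each batch in increasing order of position. Let $z_j$ be the state after $j$ tokens, and let $\mathcal F_j$ be the history at that time. From now on, $\mathbb P$ and $\mathbb E$ refer to this process. The batch containing token $j+1$ is $\mathcal F_j$-measurable. The law of that token is computed at the start of its batch.

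At most one level has age in $[v_0,v_1)$. If $k$ is that level, let $W(z)=\beta Z_k(z)/\rho(z)$ be its posterior weight. If there is no such level, put $W(z)=0$.

Let $\zeta$ be the first time $j$ at which one of the following occurs, with $\zeta=\infty$ if none does:

- $z_j$ is irregular;
- a level of age $v_1$ is alive;
- a batch starts at time $j$ and $W(z_j)\ge1-\gamma$.

If $\zeta<\infty$ and $z_\zeta$ is regular, call the level responsible the *winner*. An output in $E$ forces $\zeta<\infty$.

Let $j<\zeta$, and let $z'$ extend $z=z_j$ by a token $y$ at position $i$. Levels of age at least $v_1$ are dead. By (12), the levels of age below $v_0$ change $\rho$ by $O(w)$ in total from $z$ to $z'$. Since $p_i(y\mid z)=\rho(z')/(q\rho(z))$, we obtain
$$
p_i(y\mid z)=W(z)\frac{N_k(z')}{N_k(z)}+(1-W(z))\,p_i^-(y\mid z),\qquad|q\,p_i^-(y\mid z)-1|\le\varepsilon,\tag{13}
$$
with $\varepsilon=O(w)$. Here $k$ is the level that defines $W$, and $p^-$ is the mixture with that level removed. When $W(z)=0$, the first term is absent and $p_i^-(\cdot\mid z)=p_i(\cdot\mid z)$. Note that $\varepsilon(v_1+g)=o(1)$.

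By (13), all token probabilities in a batch that starts before $\zeta$ are at most $1-\gamma/3$. Given $\mathcal F_{j-u}$, the possible states $z_j$ are pairwise incompatible. Properties 1 and 2 therefore give
$$
\mathbb P(\zeta<\infty,\ z_\zeta\text{ irregular})\le L^2(1-\gamma/3)^u=o(1).\tag{14}
$$

Call a batch that starts at time $j<\zeta$ *heavy* if $W(z_j)>0$, and *light* otherwise. The average of $Z_k(z')$ over $y$ is $Z_k(z)$. Thus, when token $j+1$ belongs to a light batch,
$$
\mathbb E[Z_k(z_{j+1})\mid\mathcal F_j]\le(1+\varepsilon)Z_k(z_j)\qquad\text{for every }k.\tag{15}
$$

**Step 4: Levels rarely help one another.** We call level $k$

- *active* if $k+v_0<\zeta$ and it is alive at age $v_0$;
- *exposed* if a heavy batch contains one of the tokens numbered $k-g+1,\dots,k+v_0$;
- *buried* if $k+v_1\ge u$ and the $u$ tokens ending with number $k+v_1$ lie in one batch.

A winner is active, because $W\le2w$ at age $v_0$ by (12).

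No batch starts while a buried level has age in $[v_0,v_1)$. Such a level can therefore win only by surviving to age $v_1$. Applying property 3 at time $k+v_1-u$, and then (11), gives
$$
\mathbb P(\text{a buried level wins})\le|\mathcal K|(Mq^{-v_1}+L^{-2})=o(1).\tag{16}
$$

A heavy batch that runs from time $j$ to time $J$ exposes only levels with $j-v_0<k<J+g$. It buries those with $j+u-v_1\le k\le J-v_1$. This leaves an $\mathcal F_j$-measurable set of at most $2u$ levels. For each of them, we bound the conditional probability of becoming active by $\alpha_0$, and that of winning by $\alpha_1$.

*Large vocabulary.* By (12) and (13), token probabilities before stopping are at most $3w$. At time $k+v_0-1\ge j$, at most $2M$ words of level $k$ remain. We may take $\alpha_0=6Mw$ and $\alpha_1=18Mw^2$.

*Small vocabulary.* The level that makes the batch heavy is at most $k-g$. Since $a\le g/2$, we have $j\le k+v_0-\lfloor g/2\rfloor$. At the latter time at most $2M$ words remain, and one of them must match $\lfloor g/2\rfloor$ further tokens. We may take $\alpha_0=\alpha_1=2M(1-\gamma/3)^{\lfloor g/2\rfloor}$, which decays faster than every power of $\lambda$.

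Let $H$ be the number of heavy batches. Each is caused by an active level that is not buried, and each level causes at most $a$ of them. By (12) and (15), a given level is active and unexposed with probability at most $2Mq^{-v_0}$. Hence
$$
\mathbb EH\le a\big(2hM/w+2u\alpha_0\,\mathbb EH\big).
$$
In both cases $au\alpha_0=o(1)$, so $\mathbb EH\le4ahM/w$. It follows that
$$
\mathbb P(\text{an exposed, unburied level wins})\le2u\alpha_1\mathbb EH\le8ahMu\alpha_1/w=o(1).\tag{17}
$$
For a large vocabulary, the last bound is $O(M^2uw)=O(\lambda^{-2})$.

Let $A_k$ be the event that $k$ is an unexposed winner. By (14), (16) and (17), it remains to show
$$
\sum_k\mathbb P(A_k)\le(1+o(1))\frac{hsT}L+o(1).\tag{18}
$$

**Step 5: Proving (18) for a large vocabulary.** Condition on $\mathcal F_k$ with $k<\zeta$. Let $J_k$ be the end time of the batch containing token $k+1$. By (12) and (15),
$$
\mathbb E\big[N_k(z_{k+s})\mathbf 1\{k\text{ active and unexposed}\}\mid\mathcal F_k\big]\le(1+o(1))Mq^{-s}.
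$$
To win, the level must survive one more token. For an unexposed level, that token can belong to a heavy batch only if the batch starts at time $k+s$. This requires $J_k\le k+s$. By (13), the conditional probability of surviving that token is at most
$$
N_k(z_{k+s})\Big(\frac{\beta q^s}M\mathbf 1\{J_k\le k+s\}+\frac2q\Big).
$$
Therefore
$$
\mathbb P(A_k\mid\mathcal F_k)\le(1+o(1))\beta\,\mathbf 1\{J_k\le k+s\}+3Mq^{-v_1}.
$$
Each end time of a batch makes the indicator equal to one for at most $s$ levels. Summing over $k$ and using (11) proves (18).

**Step 6: Proving (18) for a small vocabulary.** Here a planner might gain by keeping several codewords alive together. We show that a single word gives no gain, that the gain from several words is limited, and that each iteration offers this opportunity for at most two levels.

*(a) A single word gives no gain.* Suppose $k$ is active and unexposed, with $N_k(z_{k+v_0})=1$. To win, the sampler must follow that word until $\zeta$. Since the planner is deterministic, there is at most one such trajectory.

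Split the trajectory after time $k+v_0$ according to batches. Consider a piece of $d$ tokens from a heavy batch with initial weight $W$. By (13) and convexity, the sampler follows it with probability at most
$$
(1+\varepsilon)^d\Big(W+\frac{1-W}q\Big)^d\le(1+\varepsilon)^d\big(W+(1-W)q^{-d}\big).
$$
Its conditional probability under $p$ is at least $W+(1-W)((1-\varepsilon)/q)^d$. For a piece of a light batch, the corresponding bounds are $((1+\varepsilon)/q)^d$ and $((1-\varepsilon)/q)^d$. Thus the sampler follows the whole trajectory with at most $1+o(1)$ times its conditional probability under $p$.

At $\zeta$, the winner has posterior weight at least $1-\gamma$. For a win at age $v_1$, this holds because $\beta Z_k\ge\lambda$ while $\rho-\beta Z_k=O(1)$ by (12). By Bayes' rule, the conditional probability of the trajectory under $p$ is at most $W(z_{k+v_0})/(1-\gamma)$. Hence
$$
\mathbb P(A_k\mid\mathcal F_{k+v_0})\le(1+o(1))\,\beta Z_k(z_{k+v_0}).\tag{19}
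$$

*(b) The gain is always $O(a^2)$.* We claim that for $k-g\le j_0\le k+v_0$, on the event $j_0<\zeta$,
$$
\mathbb P(A_k\mid\mathcal F_{j_0})\le3a^2\beta Z_k(z_{j_0}).\tag{20}
$$
First take $j_0=k+v_0$, and condition on $\mathcal F_{j_0}$ with $k$ active and unexposed. Let $\Psi_j=1$ if $a^2\beta Z_k$ has reached $1$ during $[j_0,\min\{j,\zeta\}]$. Otherwise let $\Psi_j=a^2\beta Z_k(z_j)\mathbf 1\{j<\zeta\}$. A winner has $\beta Z_k(z_\zeta)\ge1$, so $A_k$ implies $\Psi_{k+v_1}=1$.

Suppose $j<\min\{\zeta,k+v_1\}$ and $\Psi_j<1$. The second term of (13) contributes at most $(1+\varepsilon)\Psi_j$ to $\mathbb E[\Psi_{j+1}\mid\mathcal F_j]$. The first term contributes at most the initial weight $W$ of the current batch. That weight is zero unless the batch starts at some $j'\in[j_0,j]$, in which case it is at most $\Psi_{j'}/a^2$. In all other situations $\Psi$ stays constant. Thus
$$
\mathbb E\Psi_{j+1}\le(1+\varepsilon)\mathbb E\Psi_j+a^{-2}\sum_{j'=j_0}^j\mathbb E\Psi_{j'}.
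$$
The running maximum of $\mathbb E\Psi_j$ grows by a factor at most $1+\varepsilon+1/a$ in each of $a$ steps. The total factor is at most $e+o(1)$. For smaller $j_0$, apply (15) up to time $k+v_0$ first. This proves (20).

*(c) Counting levels.* Condition on $\mathcal F_{k-g}$ with $k-g<\zeta$. We may assume that the batch containing token $k-g+1$ is light, since otherwise $k$ is exposed. Let $J$ be its end time. By (12), $Z_k(z_{k-g})=1+o(1)$. There are three cases.

- **$J\ge k+v_1$.** Winning requires survival to age $v_1$ inside a light batch. This has probability at most $2Mq^{-v_1}$. By (11), these levels contribute $o(1)$ in total.

- **$k+g\le J<k+v_1$.** The next $2g$ positions are already fixed. By (R2), the probability that $N_k(z_{k+g})\ge2$ is at most $2M^2q^{-2g}$. At a regular state of age $g$ we have $Z_k\le2q^g$. By (20), this event contributes $O(a^2M^2q^{-g}\beta)=o(\beta)$. Otherwise at most one word remains, and (15) and (19) bound the contribution by $(1+o(1))\beta$. Each end time $J$ puts at most $v_1/g$ levels in this case.

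- **$J<k+g$.** By (20), the probability of $A_k$ is at most $4a^2\beta$. Since also $J>k-g$, each end time puts at most two levels in this case.

Adding the three contributions gives
$$
\sum_k\mathbb P(A_k)\le\frac{hT}L\big((1+o(1))v_1+8a^2g\big)+o(1).
$$
We have $v_1\le s+2$ and $a^2g=O(\sqrt\lambda\log^2\lambda)=o(s)$. This proves (18), and with it Theorem 2. ∎

### 4.4 Proofs of the corollaries

**Corollary 1.** If $\alpha>0$, Theorem 2 applies with $s=s_\star$. It excludes $\tau L/s_\star$ iterations whenever $(1-\sqrt\tau)^2>\epsilon$, that is, whenever $\tau<(1-\sqrt\epsilon)^2$. The upper bound follows from AR sampling if $s_\star=1$, and from Theorem 1 otherwise.

If $\alpha=0$, apply Theorem 1 with $s=\lfloor\log_q(L\lambda^{-121})\rfloor$ and Theorem 2 with $s=\lceil\log_q(L\lambda^6)\rceil$. Both values are $(1+o(1))s_\star$. ∎

**Corollary 2.** Apply Theorem 2 to binary sequences of length $n=\lceil100\,T\log T\rceil$, with $\tau=1/25$ and $s=\lceil\log_2(n\log^6n)\rceil$. For large $T$, this gives $p_0$ and $E$ such that $p_0(E)\ge3/4$, while every $T$-iteration planner outputs an element of $E$ with probability at most $1/4$.

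Use tokens made of $\lfloor\log_2q\rfloor$ bits, and divide the positions into $\lfloor L/n\rfloor$ groups of size $n$. Make any leftover tokens constant. Place an independent copy of $p_0$ in each bit coordinate of each group. This defines $p$, with $m\gtrsim L\log q/(T\log T)$ copies. Let $Y$ count the copies that lie in $E$.

For one copy, let $V_t(z)$ be the largest expectation of $2^{\mathbf 1_E}$ achievable from state $z$ within $t$ iterations, with empty batches allowed. Then $V_T(\varnothing)\le5/4$.

Given the history and the next batch, the copies evolve independently, each according to its own marginals. Hence the product over copies of $V_{T-t}$, evaluated after $t$ iterations, is a supermartingale under any planner that finishes within $T$ iterations. This gives $\mathbb E_Q2^Y\le(5/4)^m$. The variational formula for KL divergence now yields
$$
\mathsf{KL}(p\,\|\,Q)\ge(\log2)\,\mathbb E_pY-\log\mathbb E_Q2^Y\ge m\Big(\frac34\log2-\log\frac54\Big)\ge\frac m4.\qquad∎
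$$

## 5 Discussion

With exact marginals and an optimal planner, the acceleration available for every target is $\max\{1,\lfloor\log_qL\rfloor\}$. Practical vocabularies are usually much larger than $\sqrt L$. In that regime, a sequence-level guarantee of acceleration must use structure in the data or a different sampler.

The results are asymptotic, and we have not optimized the logarithmic factors or the exponent $1/60$. Theorem 1 is meant to show that the lower bound is exact. Its planner evaluates total correlations, and that work is not counted as iterations.

Three questions remain open. The first is the behavior at the jumps, where $q^s$ is within a polylogarithmic factor of $L$. The second is the exact constant in Corollary 1 at a fixed positive error. The third is whether the factor $\log T$ in Corollary 2 can be removed when $T$ is much smaller than $L/\log L$.
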